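# Second order accuracy and minimax rates for the Studentized sieve bootstrap in trend smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sieve bootstrap for a kernel estimate of a smooth trend at a fixed interior point, when the noise is an AR(∞) process with i.i.d. innovations. Bühlmann (1998) proved its consistency and left second order accuracy open. We Studentize the centered smoother by block contrasts and prove second order accuracy under his assumptions, with no Cramér or nonlattice condition. We also find the best possible rate. Let the bandwidth be of order $n^{-1/5}$ and the trend have a square integrable second derivative. Let the innovations have $q>3$ moments, and let the autoregressive coefficients satisfy $\sum j^s|\phi_j|<\infty$ with $s>1/2$. With suitable tuning, the Kolmogorov error of the bootstrap is of order
$$n^{-\min\{9/10,\ 7/5-3/q,\ 4s/(s+5)\}}.$$
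If the kernel satisfies $\int K^3\neq0$, this rate is minimax over all distribution estimators and all uniformly consistent Studentizations that obey a lower tail condition. For Bühlmann's own autoregressive Studentization, we prove his conjectured expansion under an additional bias condition and show that it can fail without it.

## 1. Introduction

Suppose that we observe
$$Y_t=m(t/n)+Z_t,\qquad t=1,\dots,n,\tag{1.1}$$
where $m$ is smooth and $\{Z_t\}$ is a centered stationary AR(∞) process. Inference about $m(x)$ requires the distribution of a kernel smoother $\hat m(x)$ with bandwidth $h$. The main result of Bühlmann (1998), his Theorem 3.1, says that the autoregressive sieve bootstrap estimates this distribution with error $o_P(1)$.

A normal approximation is consistent as well. Its error is typically of order $(nh)^{-1/2}$, because it ignores skewness. Bühlmann argued that the Studentized bootstrap should have error $o_P((nh)^{-1/2})$. His argument rests on two Edgeworth expansions, whose proof he left as a research problem.

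Later work has widened the scope of the first order theory. Wu and Zhao (2007) constructed simultaneous bands by strong approximation. Friedrich, Smeekes and Urbain (2020) treated heteroscedasticity and missing data by a wild bootstrap, and Friedrich and Lin (2024) extended the sieve bootstrap to time-varying regressions.

The closest higher order result is due to Hall (1992). For independent errors, he showed that pivoting reduces the bootstrap error to $n^{-1}h^{-1/2}$, which is $n^{-9/10}$ at the usual bandwidth. For stationary series, refinements of the sieve bootstrap were studied by Choi and Hall (2000) and by Poskitt, Grose and Martin (2015). Expansions for Studentized statistics were derived by Lahiri (2010) under a Cramér type condition, and by Zhang and Shao (2013) for Gaussian data. The preprint arXiv:2612.09246 gives Berry–Esseen bounds for Studentized sums of dependent variables, and a minimax lower bound over denominators for a constant mean. We know of no proof of second order accuracy in model (1.1).

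We establish three results.

*Result 1.* With a Studentization built from block contrasts, the sieve bootstrap for the centered smoother is second order accurate under the assumptions of Bühlmann's Theorem 3.1. The resampling scheme is unchanged, and the innovations may be lattice. With six moments, $\sum j^{45/31}|\phi_j|<\infty$ and suitable tuning, the error attains Hall's order $n^{-9/10}$.

*Result 2.* For $h\asymp n^{-1/5}$ and $\int K^3\ne0$, our rate is minimax among the regular Studentizations defined in Section 3.1. One part of the rate comes from estimating skewness. The other arises because weak low frequency noise cannot be distinguished from a trend. In particular, among classes with $q>3$ moments and $\sum j^s|\phi_j|$ bounded, $s>1/2$, uniform second order accuracy is possible exactly when $s>5/9$.

*Result 3.* Of the two expansions conjectured for the autoregressive Studentization, the bootstrap one is true. The one for the original statistic is false in general. It holds if the truncation and detrending biases are small.

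Several ingredients have precedents. Variance estimates from orthonormal projections appear in Phillips (2005), Müller (2007) and Sun (2013). Removing a trend by local contrasts is the idea of difference-based estimation [Hall, Kay and Titterington (1990)]. That unequal weights can replace Cramér's condition is known from Albers, Bickel and van Zwet (1976) and Klartag and Sodin (2012). The cancellation of third order terms for even test functions is also classical [cf. Götze (1985)].

Section 2 specifies the model and the procedure. Section 3 contains the three results, Section 4 takes the smoothing bias into account, and Section 5 gives the proofs. All error bounds concern distribution functions at one point, with deterministic tuning parameters.

## 2. Model classes and the Studentized resampling scheme

Let the noise in (1.1) satisfy
$$\sum_{j\ge0}\phi_jZ_{t-j}=\varepsilon_t,\qquad \phi_0=1,$$
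where the $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma^2$. Write $\phi(z)=\sum\phi_jz^j$ and $\|a\|_{(s)}=\sum_j(1+|j|)^s|a_j|$. For $q>3$, $s>1/2$ and $L\geq 1$, let $\mathcal M(q,s,L)$ be the class of models with the following properties.

**(M1)** $\sigma\ge1/L$ and $E|\varepsilon_t|^q\le L^q$.

**(M2)** $|\phi(z)|\ge1/L$ for $|z|\le1$, and $\|\phi\|_{(s)}\le L$.

**(M3)** $m'$ is absolutely continuous, $\sup|m|\le L$ and $\int_0^1(m'')^2\le L^2$.

Fix $0<\delta<x<1-\delta$ and put $M=nh$. The smoother is
$$\hat m(x)=\sum_tw_tY_t,\qquad w_t=M^{-1}K\Big(\frac{x-t/n}{h}\Big).$$
We write $|w|^2=\sum w_t^2$, $\bar w_t=w_t/|w|$ and $\sigma_n^2=\operatorname{Var}\hat m(x)$. The pilot estimate $\tilde m$ uses the same kernel with bandwidth $\tilde h$.

### 2.1. The sieve bootstrap

We use the scheme of Bühlmann (1998). Let $\mathcal T=\{[\delta n]+1,\dots,[(1-\delta)n]\}$ and $n'=|\mathcal T|$.

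*Step 1.* Put $\hat Z_t=Y_t-\tilde m(t/n)$ for $t\in\mathcal T$.

*Step 2.* From $\hat\gamma(j)=n'^{-1}\sum_{t,t+j\in\mathcal T}\hat Z_t\hat Z_{t+j}$, obtain the Yule–Walker coefficients $\hat\phi_1,\dots,\hat\phi_p$, and set $\hat\phi_0=1$. Put $\hat\varepsilon_t=\sum_{j=0}^p\hat\phi_j\hat Z_{t-j}$ whenever $t,t-p\in\mathcal T$. Let $\hat F$ be the empirical law of these residuals after centering, and let $\hat\sigma_\varepsilon^2$ be its variance.

*Step 3.* Draw $\varepsilon_t^*$, $t\in\mathbb Z$, independently from $\hat F$.

*Step 4.* Let $\{Z_t^*\}$ be the stationary solution of $\sum_j\hat\phi_jZ^*_{t-j}=\varepsilon_t^*$. Compute $\hat m^*(x)$ from $Y_t^*=\tilde m(t/n)+Z_t^*$.

If the fit is degenerate, the bootstrap quantities may be defined arbitrarily. This event will have probability tending to zero.

### 2.2. Studentizing by block contrasts

For a block length $\ell\ge5$, put
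$$v_i=\ell^{-1/2}\Big\{\cos\frac{2\pi(i-1/2)}{\ell}-\cos\frac{4\pi(i-1/2)}{\ell}\Big\},\qquad i=1,\dots,\ell.$$
This is a unit vector. It sums to zero and is symmetric, so it annihilates linear trends. Extended by zero, it satisfies $|v_{i+1}-v_i|\le C\ell^{-3/2}$.

Fix $0<\eta<1/2$. Among the blocks $\{k\ell+1,\dots,(k+1)\ell\}\subset\{1,\dots,n\}$, retain those at distance at least $\eta n$ from $xn$. Let $\nu\asymp n/\ell$ be their number, and define
$$\hat\sigma_n^2=\frac{|w|^2}{\nu}\sum_{k\text{ retained}}\Big(\sum_{i=1}^\ell v_iY_{k\ell+i}\Big)^2.\tag{2.1}$$
Define $\hat\sigma_n^*$ in the same way, with $Z^*$ in place of $Y$. A value zero is replaced by one. The Studentized statistics are
$$U_n=\frac{\hat m(x)-E\hat m(x)}{\hat\sigma_n},\qquad U_n^*=\frac{\hat m^*(x)-E^*\hat m^*(x)}{\hat\sigma^*_n}.$$

## 3. Accuracy of the bootstrap approximation

We impose the following conditions on the kernel and the tuning parameters.

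**(K)** $K$ is symmetric and Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$ and has integral one. Further, $h\to0$ and $h\ge cn^{-1/3}$.

**(T)** $p\to\infty$, $cn^{-1/5}\le\tilde h\le C/p$, $\ell\to\infty$ and $\ell\le C\min(M,n^{3/4})$.

For comparison, the assumptions of Bühlmann's Theorem 3.1 are as follows.

**(B)**

- $0<E\varepsilon_t^4<\infty$, $\phi$ has no zero in $|z|\le1$, and $\sum j|\phi_j|<\infty$.
- $m$, $m'$ and $m''$ are bounded and continuous on $(0,1)$.
- $K$ is a symmetric, compactly supported probability density of class $C^2$.
- $h\sim\text{const}\cdot n^{-1/5}$, $\tilde hn^{1/5}\to\infty$, $p\to\infty$ and $p=o(\min\{(n/\log n)^{1/4},(n\tilde h)^{1/4},\tilde h^{-1}\})$.

After rescaling $K$, assumption (B) implies (K), the conditions on $p$ and $\tilde h$ in (T), and membership in $\mathcal M(4,1,L)$ for some $L$. It also implies $p=o(n^{1/5})$.

Write $d(A^*,A)=\sup_u|P^*[A^*\le u]-P[A\le u]|$, and put
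$$\theta=\min\{1/2,\,1-3/q\},\qquad\rho_n=M^{-1/2}n^{-\theta}+\ell^{-s}+\ell^5n^{-4}.$$

**Theorem 3.1.** *Let $3<q\le6$ and $1/2<s\le3/2$, and assume (K) and (T). Then, uniformly over $\mathcal M(q,s,L)$,*
$$d(U_n^*,U_n)=O_P\big(\rho_n+M^{-1/2}p^{-2s}\big).$$

The autoregressive order enters only through the factor $p^{-2s}$ that multiplies $M^{-1/2}$. The reason is that $U_n$ is nearly pivotal with respect to the dependence. The sieve is needed only to recover cumulants of the innovations.

**Corollary 3.2.** *(i) Under (B), with $\ell\asymp n^{2/3}$,*
$$d(U_n^*,U_n)=O_P(n^{-13/20}+n^{-2/5}p^{-2})=o_P((nh)^{-1/2}).$$

*(ii) Let $q>3$ and $s>1/2$. Assume (K) and (T) with $h\asymp n^{-1/5}$, $p\ge cn^{7/40}$ and $\ell\asymp n^{4/(5+\min(s,3/2))}$. Then, uniformly over $\mathcal M(q,s,L)$,*
$$d(U_n^*,U_n)=O_P(r_n),\qquad r_n=n^{-2/5-\theta}+n^{-4s/(s+5)}.$$

### 3.1. Optimality over Studentizations

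A lower bound for $U_n$ alone would leave open whether another denominator does better. We therefore let the denominator vary.

Call a sequence of positive statistics $\check\sigma_n=\check\sigma_n(Y_1,\dots,Y_n)$ *regular* on $\mathcal M(q,s,L)$ if, uniformly over that class,
$$\check\sigma_n/\sigma_n\to1\ \text{ in probability}\qquad\text{and}\qquad P[\check\sigma_n<\sigma_n/5]=o(r_n).$$
Under a model $P$, let $H_P$ be the distribution function of $(\hat m(x)-E\hat m(x))/\check\sigma_n$.

**Theorem 3.3.** *Let $q>3$, $s>1/2$ and $L\ge L_0(q)$, where $L_0(q)$ is a sufficiently large constant. Assume (K), $h\asymp n^{-1/5}$ and $\int K^3\ne0$.*

*(i) The estimate (2.1), with $\ell$ as in Corollary 3.2(ii), is regular.*

*(ii) For every regular $\check\sigma_n$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat H}\ \sup_{P\in\mathcal M(q,s,L)}P\Big[\sup_u|\hat H(u)-H_P(u)|\ge cr_n\Big]\ge\frac14 .$$
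*The infimum is over all estimators based on $Y_1,\dots,Y_n$.*

**Remark 3.1.** We have $r_n=o((nh)^{-1/2})$ exactly when $s>5/9$. We have $r_n\asymp n^{-9/10}$ exactly when $q\ge6$ and $s\ge45/31$. For the values $q=4$ and $s=1$ of (B), the minimax rate is $n^{-13/20}$.

### 3.2. The autoregressive Studentization

Bühlmann (1998, Section 3.2) uses the denominator $|w|\hat\sigma_\varepsilon/|\hat\phi(1)|$. Its bootstrap version is obtained by applying Step 2 to $\{Z_t^*\}_{t\in\mathcal T}$. Denote the resulting centered statistics by $U_n^{AR}$ and $U_n^{AR*}$.

Let $\Phi$ be the standard normal distribution function, $\kappa_3=E\varepsilon_t^3/\sigma^3$ and $\lambda_j=\sum_t\bar w_t^j$. Put
$$G_1(u)=\Phi(u)-\tfrac16\kappa_3\lambda_3(u^2-1)\Phi'(u).$$
Up to $o(M^{-1/2})$, the coefficient $\kappa_3\lambda_3$ is the skewness of $\hat m(x)$. Parts (i) and (ii) below correspond to Bühlmann's formulas (3.8) and (3.7), respectively.

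**Theorem 3.4.** *(i) Under (B),*
$$\sup_u|P^*[U_n^{AR*}\le u]-G_1(u)|=o_P(M^{-1/2}).$$

*(ii) Assume (B) and*
$$\sum_{j>p}|\phi_j|+p\tilde h^4=o(n^{-2/5}).\tag{3.1}$$
*Then $\sup_u|P[U_n^{AR}\le u]-G_1(u)|=o(M^{-1/2})$, and hence $d(U_n^{AR*},U_n^{AR})=o_P(M^{-1/2})$.*

*(iii) There are a model and tuning parameters satisfying (B) for which*
$$P[U_n^{AR}\le1]-G_1(1)\asymp(\log n)^{-7/2}.$$

Thus Corollary 3.2(i) would be false with the autoregressive denominator.

## 4. Including the smoothing bias

Inference for $m(x)$ itself is based on
$$T_n=\frac{\hat m(x)-m(x)}{\hat\sigma_n},\qquad T_n^*=\frac{\hat m^*(x)-\tilde m(x)}{\hat\sigma_n^*}.$$
Put $B_n=M^{1/2}(E\hat m(x)-m(x))$ and $B_n^*=M^{1/2}(E^*\hat m^*(x)-\tilde m(x))$.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, fix a model with $B_n=O(1)$. Then*
$$d(U_n^*,T_n)=O_P\big(\rho_n+M^{-1/2}p^{-2s}+|B_n|\big).$$
*If also $B_n^*=O_P(1)$, then*
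$$d(T_n^*,T_n)=O_P\big(\rho_n+M^{-1/2}p^{-2s}+|B_n^*-B_n|+|B_n|p^{-s}\big).$$

Second order accuracy for $T_n$ follows by undersmoothing, or from more smoothness of $m$ near $x$.

**Corollary 4.2.** *(i) Assume (B), except that $h\asymp n^{-1/3}$, and let $\ell\asymp n^{2/3}$. Then $d(T_n^*,T_n)=o_P((nh)^{-1/2})$.*

*(ii) In the setting of Corollary 3.2(ii), fix a model in which $m$ is of class $C^k$ near $x$, $k\ge2$. Let $K$ be of class $C^2$ with $\int z^jK(z)\,dz=0$ for $1\le j<k$. Then*
$$d(U_n^*,T_n)=O_P(r_n+n^{-(k-2)/5}).$$
*For $k\ge7$ this is $O_P(r_n)$.*

## 5. Proofs

The constants $c,C>0$ may change from line to line. They are uniform over the model class, as is the threshold for "$n$ large". In Sections 5.1 and 5.2 we work under the assumptions of Theorem 3.1, unless stated otherwise. We write $\|\cdot\|_r$ for the $L^r$ norm and $|\cdot|$ for the Euclidean norm.

We use three standard consequences of the Marcinkiewicz–Zygmund and Burkholder inequalities.

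- For vectors $a_t$ of any dimension, $\|\sum a_t\varepsilon_t\|_q\le C(\sum|a_t|^2)^{1/2}$.
- An average of $n$ martingale differences that are bounded in $L^r$, $1<r\le2$, has $L^r$ norm $O(n^{1/r-1})$.
- If $q\ge4$, then $\|\sum_{t\ne u}b_{tu}\varepsilon_t\varepsilon_u\|_4\le C(\sum b_{tu}^2)^{1/2}$.

### 5.1. A uniform expansion

**Lemma 5.1.** *Under (M2), $\psi=1/\phi$ satisfies $\|\psi\|_{(s)}\le C$.*

*Proof.* The set defined by (M2) is compact for $\|\cdot\|_{(0)}$. By Wiener's lemma, each of its elements has a one-sided, absolutely summable inverse. Hence there is a finite family of polynomials such that every $\phi$ satisfies $\|1-\chi\phi\|_{(0)}\le1/2$ for some member $\chi$.

Put $e=1-\chi\phi$. Since $(1+j_1+\dots+j_k)^s\le k^s\sum_i(1+j_i)^s$, we have $\|e^k\|_{(s)}\le k^{s+1}2^{1-k}\|e\|_{(s)}$. Now use $\psi=\chi\sum_{k\ge0}e^k$. □

Thus $Z_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, the autocovariances satisfy $\|\gamma\|_{(s)}\le C$, and $1/L\le\psi(1)\le L$.

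For the rest of this subsection we divide the data by $\sigma\psi(1)$, the innovations by $\sigma$ and the filter by $\psi(1)$. Then
$$E\varepsilon_t^2=\sum_j\psi_j=\sum_j\gamma(j)=1.$$

**Lemma 5.2.** *If $\sum y_t^2=1$ and $\sum(y_{t+1}-y_t)^2\le Ck^{-2}$, then $\operatorname{Var}(\sum y_tZ_t)=1+O(k^{-s})$.*

*Proof.* The variance equals $1-\frac12\sum_j\gamma(j)\sum_t(y_{t+j}-y_t)^2$. The inner sum is at most $C\min(1,j^2/k^2)\le C|j/k|^s$. □

Write
$$S=\sum_t\bar w_tZ_t=\sum_ta_t\varepsilon_t,\qquad a_t=\sum_j\psi_j\bar w_{t+j}.$$
Let $\kappa_4$ be the standardized fourth cumulant of $\varepsilon_t$ if $q>4$, and let $\kappa_4=0$ otherwise. Define
$$G=\Phi-\frac{\kappa_3\lambda_3}{6}\Phi^{(3)}+\frac{\kappa_4\lambda_4}{24}\Phi^{(4)}+\frac{\kappa_3^2\lambda_3^2}{72}\Phi^{(6)}.$$
With $r=\min(q,5)$, put $\pi_n=M^{1-r/2}+M^{-3/2}\log^2n$. Because $M\ge cn^{2/3}$ and $q>3$,
$$\pi_n=o(M^{-1/2}n^{-\theta}).\tag{5.1}$$

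**Lemma 5.3.** *Let $W\subset\mathbb Z$ contain all $t$ with $|t-xn|\le2M$, and let $S'=\sum_{t\in W}a_t\varepsilon_t$. Then*
$$\sup_u|P[S'\le u]-G(u)|\le C(M^{-s}+\pi_n).$$

*Proof.* By (K), both $\bar w$ and $a$ have entries bounded by $CM^{-1/2}$ and increments bounded by $CM^{-3/2}$. Minkowski's inequality gives
$$|a-\bar w|\le C\sum_j|\psi_j|\min(1,j/M)\le CM^{-\min(s,1)},\qquad\sum_{t\notin W}a_t^2\le CM^{-2s}.$$
By Lemma 5.2, the Cauchy–Schwarz inequality and $s\le3/2$, it follows that
$$\sum_Wa_t^2=1+O(M^{-s}),\qquad\sum_Wa_t^j=\lambda_j+O(M^{-s}),\quad j=3,4.$$

There is a uniform $\tau_0>0$ such that, for $|\tau|\le\tau_0$, we have $|Ee^{i\tau\varepsilon_t}|\le e^{-\tau^2/4}$ and
$$\log Ee^{i\tau\varepsilon_t}=-\tau^2/2+\kappa_3(i\tau)^3/6+\kappa_4\tau^4/24+O(|\tau|^r).$$
Let $f$ be the characteristic function of $S'$, and let $\hat G$ be the Fourier–Stieltjes transform of $G$. We consider three ranges of $\tau$.

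For $|\tau|\le M^{1/20}$, we sum the logarithms and expand the exponential. This gives
$$|f(\tau)-\hat G(\tau)|\le C(M^{-s}+M^{1-r/2})(\tau^2+\tau^{12})e^{-\tau^2/2}.$$

For $M^{1/20}\le|\tau|\le c_1M^{1/2}$ with $c_1$ small, all $|\tau a_t|$ are at most $\tau_0$. Hence $|f(\tau)|\le e^{-\tau^2/8}$.

Finally, let $c_1M^{1/2}\le|\tau|\le\tau_1:=M^{3/2}/\log^2n$. Since $|a-\bar w|\to0$, there is $t_0$ with $|t_0-xn|\le M$ and $|a_{t_0}|\ge cM^{-1/2}$. On the other hand, $a_t=0$ for $t>xn+M$. Choose a constant $c_2\le\tau_0$ so small that $y=c_2/|\tau|\le|a_{t_0}|$.

To the right of $t_0$, the sequence $|a_t|$ reaches zero inside $W$, in steps of size at most $CM^{-3/2}$. So at least $cyM^{3/2}-1\ge c\log^2n$ indices in $W$ satisfy $y/2\le|a_t|\le y$. Each contributes a factor of at most $e^{-c_2^2/16}$ to $|f(\tau)|$. Therefore $|f(\tau)|\le e^{-c\log^2n}$.

The lemma now follows from Esseen's inequality,
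$$\sup_u|P[S'\le u]-G(u)|\le C\int_{|\tau|\le\tau_1}\frac{|f(\tau)-\hat G(\tau)|}{|\tau|}\,d\tau+\frac{C\sup|G'|}{\tau_1}.\qquad\square$$

**Lemma 5.4.** *Let $c_t\in\mathbb R^\nu$ satisfy $|c_t|\le Cn^{-1/2}$ and $\sum|c_t|^2\le C$. Let $X=\sum c_t\varepsilon_t$, and let $X^\circ$ be centered Gaussian with the same covariance. Suppose that $F$ is even and that its derivatives of orders one to six are bounded by $C$ as multilinear forms. Then, for $\mu\in\mathbb R^\nu$,*
$$|EF(X+\mu)-EF(X^\circ)|\le C(n^{-1/2-\theta}+|\mu|^2),$$
*with a constant that does not depend on $\nu$.*

*Proof.* Since $F$ is Lipschitz, it suffices to treat finite sums. Replace the $\varepsilon_t$ by standard normal variables, one at a time. Let $X_t$ be the hybrid sum at step $t$, with its $t$th term omitted. With $r'=\min(q,4)$, Taylor's formula yields
$$EF(X+\mu)-EF(X^\circ+\mu)=\frac{\kappa_3}6\sum_t|c_t|^3EJ_t(X_t+\mu)+O(n^{1-r'/2}).$$
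Here $J_t$ is the third derivative of $F$ in the direction $c_t/|c_t|$.

The function $J_t$ is odd, so it has mean zero under every centered Gaussian law. It also has three bounded derivatives. A second replacement argument, stopped at third order, therefore gives
$$|EJ_t(X_t+\mu)|\le C\Big(\sum_u|c_u|^3+|\mu|\Big)\le C(n^{-1/2}+|\mu|).$$
Since the gradient of $F$ is odd, we also have $|EF(X^\circ+\mu)-EF(X^\circ)|\le C|\mu|^2$.

The total error is thus $O(n^{1-r'/2}+|\mu|^2)$. It remains to note that $r'/2-1\ge1/2+\theta$. This is clear for $q\ge4$, and for $q\le4$ it is equivalent to $(q-2)(q-3)\ge0$. □

**Proposition 5.5.** *Let $R_\nu=(\chi_\nu^2/\nu)^{1/2}$. Uniformly for $\beta$ in a bounded set,*
$$\sup_u\Big|P\Big[\frac{S+\beta}{\hat\sigma_n/|w|}\le u\Big]-EG(uR_\nu-\beta)\Big|\le C\rho_n.$$

*Proof.* We first describe the denominator. Index the coordinates of $\mathbb R^\nu$ by the retained blocks. If $t=k\ell+i$ lies in a retained block, let $e_t$ be $\nu^{-1/2}v_i$ times the unit vector of that block. Otherwise let $e_t=0$. Put
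$$\mu=\sum_te_tm(t/n),\qquad X=\sum_te_tZ_t=\sum_tc_t\varepsilon_t,\qquad c_t=\sum_j\psi_je_{t+j}.$$
Then $R=|X+\mu|$ equals $\hat\sigma_n/|w|$ unless it vanishes. Since $|e_t|\le Cn^{-1/2}$ and $\sum|e_t|^2=1$, the $c_t$ satisfy the conditions of Lemma 5.4.

On an interval $I$ of length $\ell/n$, the trend differs from a linear function by at most $(\ell/n)^{3/2}(\int_I(m'')^2)^{1/2}$. As $\sum|v_i|\le\ell^{1/2}$, we obtain
$$|\mu|^2\le C\nu^{-1}\ell(\ell/n)^3\le C\ell^5n^{-4}\to0.\tag{5.2}$$

For a unit vector $z\in\mathbb R^\nu$, Lemma 5.2 applies to $y_t=\nu^{1/2}z^\top e_t$ with $k=\ell$. So all eigenvalues of $\nu\operatorname{Cov}(X)$ are $1+O(\ell^{-s})$. By diagonalizing, we can realize $X^\circ$ and $R_\nu$ so that
$$|X^\circ|=R_\nu(1+O(\ell^{-s})),\tag{5.3}$$
with a deterministic bound on the $O$-term.

If $g$ is constant on $[0,1/16]$ and has six bounded derivatives, then $F(y)=g(|y|)$ is admissible in Lemma 5.4. Choose $g$ between the indicators of $[0,1/3]$ and $[0,1/2]$, and apply that lemma with zero shift. The lower tail of $R_\nu$ is exponentially small in $\nu\ge cn^{1/4}$. Thus, for large $n$,
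$$P[R<1/4]\le P[|X|<1/3]\le Cn^{-1/2-\theta}.\tag{5.4}$$
Other choices of $g$ show in the same way that $R\to1$ in probability, uniformly over the class.

Next we separate the numerator from the denominator. Let $W=\{t:|t-xn|\le\eta n/2\}$. Write $S=S'+S''$ and $X=X'+X''$, where a single prime denotes the contribution of the innovations in $W$. Only coefficients $\psi_j$ with $j\ge\eta n/4$ enter $S''$ and $X'$. Hence
$$\|S''\|_3+\|X'\|_3\le Cn^{-s}.$$
With $\xi=n^{-3s/4}\le C\ell^{-s}$, Markov's inequality gives $P[|X'|>\xi]\le C\xi$.

Fix a smooth function $\omega\ge1/16$ that is constant on $[0,1/16]$ and equals the identity on $[1/8,\infty)$. Put $R''=\omega(|X''+\mu|)$. Then $S'$ is independent of $(S'',R'')$. Outside an event of probability $O(\rho_n)$, we have $R\ge1/4$ and $|R-R''|\le\xi$.

By Lemma 5.3 and (5.1), the probability in the proposition therefore lies, up to $O(\rho_n)$, between the two numbers
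$$EG(uR''\pm|u|\xi-\beta-S'').$$
The function $G'$ is the normal density times a polynomial with bounded coefficients. Thus $G$ is Lipschitz, and
$$\sup_u\Big|\frac{d^j}{dy^j}G(uy-\beta)\Big|\le Cy^{-j},\qquad y>0,\quad1\le j\le6.\tag{5.5}$$
Both numbers consequently equal $EF_u(X+\mu)+O(\rho_n)$, where $F_u(y)=G(u\omega(|y|)-\beta)$.

By (5.5), Lemma 5.4 applies to $F_u$ uniformly in $u$. Together with (5.2), (5.3) and (5.5), it gives
$$EF_u(X+\mu)=EF_u(X^\circ)+O(\rho_n)=EG(uR_\nu-\beta)+O(\rho_n).\qquad\square$$

### 5.2. The fitted model

We return to the normalization $\psi_0=1$. Let $\hat\kappa_j$ be the standardized cumulants of $\hat F$.

**Lemma 5.6.** *Uniformly over the model class, the following hold.*

*(i) $\|\hat\phi-\phi\|_{(0)}=O_P(p^{-3/2}+\sum_{j>p}|\phi_j|)=O_P(p^{-s})$.*

*(ii) $E^*|\varepsilon_t^*|^q=O_P(1)$ and $\hat\sigma_\varepsilon=\sigma+O_P(p^{-s})$.*

*(iii) $\hat\kappa_3-\kappa_3=O_P(n^{-\theta}+p^{-2s})$. If $q>4$, then $\hat\kappa_4-\kappa_4=O_P(n^{4/q-1}+p^{-s})$.*

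*Proof.* We may take $\sigma=1$. By (T), $p\le Cn^{1/5}$ and $(n\tilde h)^{-1}\le Cn^{-4/5}$. For $t\in\mathcal T$, write $\hat Z_t=Z_t-D_t$, where
$$D_t=\tilde m(t/n)-m(t/n)=b_t+D_t^\circ,\qquad D_t^\circ=\sum_{k\in\mathbb Z}d_k\varepsilon_{t-k},$$
and $b_t$ is deterministic. The pilot weights are symmetric and sum to $1+O((n\tilde h)^{-1})$. So (M3) gives
$$|b_t|\le C(\tilde h^{3/2}+(n\tilde h)^{-1})\le Cp^{-3/2}.$$
Also $\sum|d_k|\le C$ and $\max|d_k|\le C/(n\tilde h)$. Hence $\|D_t\|_q\le Cp^{-3/2}$.

Let $\langle\cdot\rangle$ denote an average over $t$ in the relevant interval, whose length is always of order $n$. Put $\theta'=\min(1/2,1-2/q)\ge1/3$, and let $\zeta_t$ be either $\varepsilon_t$ or $\varepsilon_t^2-1$. For fixed $k\ne0$, the products $\zeta_t\varepsilon_{t-k}$ are martingale differences. Expand $D$ and $Z$ in the innovations, and bound the single term with coinciding indices by $C\max|d_k|$. This gives
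$$E|\langle\varepsilon_{t-i}D_t\rangle|\le Cn^{-1/2},\qquad E|\langle\zeta_tD_{t-j}\rangle|+E|\langle\zeta_tZ_{t-k}\rangle|\le Cn^{-\theta'},\tag{5.6}$$
uniformly in $i\in\mathbb Z$, $0\le j\le p$ and $k\ge1$.

(i) Expand $\hat\gamma(j)$. The cross terms between $Z$ and $D$, and the products of distinct innovations, contribute $O(n^{-1/2})$ in $L^1$. The products of two $D$'s contribute $O(p^{-3})$. The squared innovations give $\gamma(j)$, with an $L^1$ error of at most $Cn^{-\theta'}\sum_i|\psi_i\psi_{i+j}|$. Summing over $j$, we obtain
$$E\sum_{j=0}^p|\hat\gamma(j)-\gamma(j)|\le C(pn^{-1/2}+p^{-2}+n^{-1/3})\le Cp^{-3/2}.\tag{5.7}$$

Let $\phi^\dagger$ be $\phi$ truncated at lag $p$. For large $p$ it satisfies (M2) with $2L$. Let $\gamma^\dagger$ be the autocovariance of the corresponding AR($p$) process with unit innovation variance. The identity $1/\phi^\dagger-1/\phi=(\phi-\phi^\dagger)/(\phi\phi^\dagger)$ and Lemma 5.1 give
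$$\|\gamma-\gamma^\dagger\|_{(0)}\le C\sum_{j>p}|\phi_j|.\tag{5.8}$$

By the Gohberg–Semencul (1972) formula, the $p\times p$ covariance matrix $\Gamma^\dagger$ of this process has inverse $A_1A_1^\top-A_2A_2^\top$. Here $A_1$ and $A_2$ are lower triangular Toeplitz matrices with first columns $(1,\phi_1,\dots,\phi_{p-1})$ and $(\phi_p,\dots,\phi_1)$. So $(\Gamma^\dagger)^{-1}$ has norm at most $2L^2$ as an operator on absolutely summable vectors.

In terms of vectors indexed by $1,\dots,p$, the two Yule–Walker systems give
$$\hat\Gamma(\hat\phi-\phi^\dagger)=-(\hat\gamma-\gamma^\dagger)-(\hat\Gamma-\Gamma^\dagger)\phi^\dagger.\tag{5.9}$$
The norm of $\hat\Gamma-\Gamma^\dagger$ is at most $2\sum_{j=0}^p|\hat\gamma(j)-\gamma^\dagger(j)|$. A Neumann series, with (5.7) and (5.8), proves (i).

(ii) and (iii). Write $\hat\varepsilon_t=\varepsilon_t+\Delta_t$, where
$$\Delta_t=\sum_{j=1}^p(\hat\phi_j-\phi_j)(Z_{t-j}-D_{t-j})-\sum_{j>p}\phi_jZ_{t-j}-\sum_{j=0}^p\phi_jD_{t-j}.$$
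By (i) and Minkowski's inequality,
$$\langle|\Delta_t|^q\rangle^{1/q}=O_P(p^{-s}).\tag{5.10}$$
Since $\langle\varepsilon_t^2\rangle=1+O_P(n^{-\theta'})$, this proves (ii). For $q>4$ we have $\langle\varepsilon_t^4\rangle=E\varepsilon_t^4+O_P(n^{4/q-1})$, so the assertion about $\hat\kappa_4$ follows too.

The third cumulant needs a finer bound. Put $\alpha_n=n^{-\theta}+p^{-2s}$. By (5.6) and (i),
$$\langle\zeta_t\Delta_t\rangle=O_P(n^{-\theta'}+p^{-s}\cdot pn^{-\theta'})=O_P(\alpha_n),$$
because $\theta'\ge\theta$ and $p^2n^{-2\theta'}\le Cn^{2/5-2\theta'}\le Cn^{-\theta}$. Moreover, $\langle\varepsilon_t^3\rangle=\kappa_3+O_P(n^{-\theta})$.

Terms that are at least quadratic in $\Delta_t$ are $O_P(p^{-2s})$, by (5.10) and Hölder's inequality. Up to errors $O_P(\alpha_n)$, we therefore have
$$\langle\hat\varepsilon_t\rangle=\langle\Delta_t\rangle,\qquad\langle\hat\varepsilon_t^2\rangle=1,\qquad\langle\hat\varepsilon_t^3\rangle=\kappa_3+3\langle\Delta_t\rangle.$$
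The term $3\langle\Delta_t\rangle$ cancels when the residuals are centered. This proves (iii). □

*Proof of Theorem 3.1.* Lemma 5.6(i) gives $\|\hat\phi\|_{(s)}\le L+(1+p)^sO_P(p^{-s})=O_P(1)$. It also gives $\inf_{|z|\le1}|\hat\phi(z)|\ge1/(2L)$ with probability tending to one. By Lemma 5.6(ii), the model with coefficients $\hat\phi$, innovation law $\hat F$ and zero trend thus belongs to $\mathcal M(q,s,L')$, with probability as close to one as we like if $L'$ and $n$ are large.

Apply Proposition 5.5 with $\beta=0$ to this model and to the true one. Since $\lambda_3=O(M^{-1/2})$ and $\lambda_4=O(M^{-1})$,
$$d(U_n^*,U_n)=O_P\big(\rho_n+M^{-1/2}|\hat\kappa_3-\kappa_3|+1_{\{q>4\}}M^{-1}|\hat\kappa_4-\kappa_4|\big).$$
Now use Lemma 5.6(iii), together with $n^{1/q}\le CM^{1/2}$ and $M^{-1/2}p^{-s}\le p^{-2s}+M^{-1}$. □

*Proof of Corollary 3.2.* Part (i) is the case $q=4$, $s=1$.

For (ii), note that the classes decrease as $q$ and $s$ increase. Also, the order of $r_n$ is unchanged when $q$ and $s$ are replaced by $\min(q,6)$ and $\min(s,3/2)$. So we may assume $q\le6$ and $s\le3/2$.

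The choice of $\ell$ gives $\rho_n\asymp r_n$. Finally, $2/5+7s/20\ge4s/(s+5)$, because $7s^2-37s+40>0$ for $s\le3/2$. Hence $M^{-1/2}p^{-2s}=O(r_n)$. □

### 5.3. The lower bound

*Proof of Theorem 3.3.* For (i), use the proof of Proposition 5.5 with $\min(q,6)$ and $\min(s,3/2)$. It shows that $R\to1$ uniformly in probability, and the bound (5.4) is $o(r_n)$. By Lemma 5.2, $\sigma_n/(|w|\sigma\psi(1))\to1$ uniformly. This proves (i).

For (ii), it suffices to find two models in the class whose data laws are within total variation distance $1/2$, and whose functions $H_P$ differ by at least $cr_n$. Any estimator then errs by at least $cr_n/2$, with probability at least $1/4$, under one of the two models. We treat the two terms of $r_n$ separately.

*The skewness term.* Take zero trend and independent noise. Since $\check\sigma_n>0$, we have $H_P(0)=P[S\le0]$. Lemma 5.3, with $s=3/2$ and $\min(q,6)$ moments, gives
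$$H_P(0)=\tfrac12+\tfrac16\Phi'(0)\kappa_3\lambda_3+o(M^{-1/2}n^{-\theta}).$$
Here $|\lambda_3|\asymp M^{-1/2}$, because $\int K^3\ne0$. Let $\varepsilon_t=N_t+y(I_t-b)$, where $N_t$ is standard normal and $I_t$ is an independent Bernoulli($b$) variable. Its third cumulant is $y^3b(1-b)(1-2b)$.

If $q\le6$, take $y=n^{1/q}$ and compare $b=0$ with $b=1/(8n)$. The total variation distance is at most $1/8+O(n^{1/q-1/2})$.

If $q>6$, take $y=1$ and compare $b=1/2$ with $b=1/2-c_0n^{-1/2}$. The Kullback–Leibler divergence of the samples is $O(c_0^2)$, so the distance is at most $1/2$ for small $c_0$.

In both cases the $q$th moments are bounded, and the values of $\kappa_3$ differ by at least $cn^{-\theta}$. This gives the lower bound $n^{-2/5-\theta}$.

*The confounding term.* We may now assume $4s/(s+5)<2/5+\theta$. Put $k=\lceil n^{4/(s+5)}\rceil$ and $\alpha=c_0k^{-s}$, with $c_0$ small. Then $\alpha\asymp r_n$, $k=o(M)$ and $1/n=o(\alpha)$.

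Let $g$ be a smooth probability density supported in $[0,1]$, and let $\zeta_j$ be i.i.d. standard normal. Define
$$V(y)=\alpha^{1/2}k^{-1}\sum_jg\Big(\frac{y-j}k\Big)\zeta_j,\qquad Y_t=N_t+V(t),$$
where $\{N_t\}$ is independent standard Gaussian white noise. We read these data in two ways.

In the first reading, $Y$ is stationary noise with zero trend. Call this model $P_1$. The autocovariance $\gamma_V$ of $V(t)$ is nonnegative, is bounded by $C\alpha/k$ and vanishes beyond lag $k$. Its sum is $\alpha(1+o(1))$. In particular, $\|\gamma_V\|_{(s)}\le Cc_0$.

The norm $\|\cdot\|_{(s)}$ is submultiplicative. So the Fourier coefficients $l_j$ of $\log(1+\sum_j\gamma_V(j)e^{ij\lambda})$ also satisfy $\|l\|_{(s)}\le Cc_0$. Thus $Y$ is a Gaussian AR(∞) process with $\phi(z)=\exp(-\sum_{j\ge1}l_jz^j)$ and $\sigma^2=e^{l_0}$. For small $c_0$, the model $P_1$ belongs to the class.

In the second reading we condition on $\zeta$. This gives a model $P_\zeta$ with white noise and trend $m_\zeta(y)=V(ny)$. The Gaussian variables $m_\zeta''(y)$ have variance at most $Cn^4\alpha k^{-5}\le Cc_0$. The integrals of $(m_\zeta'')^2$ over consecutive intervals of length $k/n$ are 1-dependent. Hence, for every fixed $r\ge2$,
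$$\Big\|\int_0^1(m_\zeta'')^2-E\int_0^1(m_\zeta'')^2\Big\|_r\le C_r(k/n)^{1/2}.$$
Together with Gaussian tail bounds, this yields a set $\mathcal V$ of probability $1-O(1/n)$ on which
$$\int_0^1(m_\zeta'')^2\le1,\qquad\sup|m_\zeta|\le1,\qquad\sum_{t=1}^nV(t)^2\le\frac{n\alpha}k\log^2n.$$
The last bound tends to zero, since $n\alpha/k\asymp n^{(1-3s)/(s+5)}$.

So for $\zeta\in\mathcal V$, the model $P_\zeta$ is in the class, and its data law is uniformly within $o(1)$ of pure white noise in total variation. The same is then true of the data law under $P_1$, which is the mixture of the $P_\zeta$. It remains to separate the distribution functions.

Put
$$S=\sum_t\bar w_tY_t,\qquad\Theta=\sum_t\bar w_tV(t),\qquad R=\check\sigma_n/|w|.$$
The Studentized statistic is $S/R$ under $P_1$, and it is $(S-\Theta)/R$ under $P_\zeta$. Because $k=o(M)$,
$$\operatorname{Cov}(S,\Theta)=\operatorname{Var}\Theta=\alpha(1+o(1)).$$

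Let $\Sigma$ be the covariance matrix of $V(1),\dots,V(n)$. Its spectral norm is $O(\alpha)$. So $\hat\Theta=E[\Theta\mid Y]=\bar w^\top\Sigma(I+\Sigma)^{-1}Y$ satisfies $\|\hat\Theta\|_2=O(\alpha)$, and $\operatorname{Var}(\Theta\mid Y)=\alpha(1+o(1))$.

Under $P_1$ we have $1\le\sigma_n/|w|\to1$. By regularity, $R\to1$ in probability, and the event $A=\{R\ge1/5\}$ has probability $1-o(\alpha)$. Let $f(u)=e^{-u^2/2}$. Taylor's formula, followed by conditioning on $Y$, gives
$$
\begin{aligned}
Ef\Big(\frac{S-\Theta}R\Big)-Ef\Big(\frac SR\Big)
&=E\,1_A\Big\{-\frac{f'(S/R)}R\hat\Theta+\frac{\alpha f''(S/R)}{2R^2}\Big\}+o(\alpha)\\
&=-E[f'(S)\Theta]+\frac\alpha2Ef''(S)+o(\alpha).
\end{aligned}
$$
The second step uses $\|\hat\Theta\|_2=O(\alpha)$ and the fact that $1_Af^{(j)}(S/R)R^{-j}-f^{(j)}(S)\to0$ in $L^2$ for $j=1,2$.

Gaussian integration by parts gives $E[f'(S)\Theta]=\operatorname{Cov}(S,\Theta)Ef''(S)$, and $Ef''(S)\to-2^{-3/2}$. The difference above is therefore $(2^{-5/2}+o(1))\alpha$.

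Since the complement of $\mathcal V$ has probability $o(\alpha)$, some $\zeta\in\mathcal V$ satisfies
$$\int f\,dH_{P_\zeta}-\int f\,dH_{P_1}\ge\alpha/8.$$
As $f$ has total variation two, $\sup_u|H_{P_\zeta}(u)-H_{P_1}(u)|\ge\alpha/16$. □

### 5.4. The autoregressive denominator

*Proof of Theorem 3.4.* We start with (ii). Take $\sigma=1$ and keep the notation from the proof of Lemma 5.6. Recall that $p=o(n^{1/5})$. Under (B) we have $|b_t|\le C\tilde h^2$.

Call $\xi_n$ *negligible* if $P[|\xi_n|>cn^{-2/5}]=o(n^{-2/5})$ for every $c>0$. By Markov's inequality, each of the following conditions is sufficient:
$$\|\xi_n\|_1=o(n^{-4/5}),\qquad\|\xi_n\|_2=o(n^{-3/5}),\qquad\|\xi_n\|_4=o(n^{-1/2}).$$

For $0\le j\le p$, write
$$g_j=\hat\gamma(j)-\gamma^\dagger(j)=I_j+O_j+N_j.$$
Here $I_j$ and $O_j$ are the diagonal and off-diagonal parts, as quadratic forms in the innovations, of the centered sample autocovariance of $Z$.

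We claim that $\sum_j|N_j|$ is negligible. After summation over $j$, it is bounded by the following contributions.

- The deterministic part is $O(1/n+\sum_{j>p}|\phi_j|)$, by (5.8).
- The cross terms between $Z$ and $b$ have $L^4$ norm $O(p\tilde h^2n^{-1/2})=o(n^{-1/2})$.
- The cross terms between $Z$ and $D^\circ$ have $L^2$ norm $O(p\{(n\tilde h)^{-1}+n^{-1/2}(n\tilde h)^{-1/2}\})=o(n^{-3/5})$.
- The products of two $D$'s are bounded by $Cp\tilde h^4$ plus a variable of $L^2$ norm $O(p/(n\tilde h))$.

In view of (3.1), the claim follows. Moreover,
$$\Big\|\sum_j|I_j|\Big\|_2\le Cn^{-1/2},\qquad\Big\|\sum_j|O_j|\Big\|_4\le Cpn^{-1/2}.$$
The squares of these two sums are thus negligible, and so is $\|g\|_{(0)}^2$.

In particular, we may restrict attention to the event $\|g\|_{(0)}\le c_0$, for a small constant $c_0$. On it, $\|\hat\phi\|_{(0)}\le C$. Put $\sigma^2(g)=\sum_{j=0}^p\hat\phi_j\hat\gamma(j)$. Expanding (5.9) in a Neumann series gives
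$$\frac{\sigma(g)}{|\hat\phi(1)|\psi(1)}=\frac{\phi(1)}{\phi^\dagger(1)}+\sum_{j=0}^p\beta_jg_j+O(\|g\|_{(0)}^2),$$
with deterministic coefficients $|\beta_j|\le C$.

Next, $\hat\sigma_\varepsilon^2-\sigma^2(g)$ is negligible. Indeed, if $\hat Z$ is extended by zero outside $\mathcal T$, then
$$n'\sigma^2(g)=\sum_{t\in\mathbb Z}\Big(\sum_j\hat\phi_j\hat Z_{t-j}\Big)^2.$$
This sum has $2p$ boundary terms besides the $\hat\varepsilon_t^2$. Their total is at most $C$ times the sum of $\hat Z_t^2$ over the first and last $p$ points of $\mathcal T$. They, and the change of divisor from $n'$ to $n'-p$, contribute $O(p/n)$ in $L^2$. Centering contributes at most $C\sum_{j\le p}\langle\hat Z_{t-j}\rangle^2$, which is bounded by $Cp\tilde h^4$ plus a variable of $L^2$ norm $O(p/n)$.

Consequently $U_n^{AR}=S/(1+Q+\xi_n)$. Here $S$ is standardized as in Section 5.1, $\xi_n$ is negligible, and
$$Q=\sum_j\beta_j(I_j+O_j)=\sum_{t,u}b_{tu}(\varepsilon_t\varepsilon_u-1_{\{t=u\}}),\qquad b_{tu}=\sum_{i,k}\psi_i\psi_kA_{t+i,u+k}.$$
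The matrix $A$ is supported on $\mathcal T^2$. Its entries are $O(1/n)$, and at most $p+1$ of them are nonzero in each row and each column.

Let $W=\{t:|t-xn|\le2M\}$. Write $Q=Q'+Q''$, where $Q'$ collects the terms with an index in $W$. By Minkowski's inequality, the off-diagonal part of $Q'$ has $L^4$ norm at most $C(Mp)^{1/2}/n=o(n^{-1/2})$. It is therefore negligible.

For the diagonal part of $Q'$, fix $\epsilon>0$. Split $\varepsilon_t^2-1$ into a bounded centered variable and a centered remainder of variance at most $\epsilon$. The bounded parts give a negligible sum, by Hoeffding's inequality. By Chebyshev's inequality, the sum from the remainders exceeds $cn^{-2/5}$ in absolute value with probability at most $C\epsilon c^{-2}n^{-2/5}$. Since $\epsilon$ is arbitrary, $Q'$ is negligible.

The difference $S-S'$ has $L^2$ norm $O(1/M)$ and is negligible as well. The variable $Q''$ is independent of $S'$. It satisfies $\|Q''\|_2\le C(p/n)^{1/2}=o(n^{-2/5})$, and so $P[|Q''|>1/2]=o(n^{-4/5})$.

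Conditioning on $Q''$, and using Lemma 5.3 and (5.5), we obtain $P[U_n^{AR}\le u]=G(u)+o(n^{-2/5})$ uniformly in $u$. Since $G-G_1=O(1/M)$, this proves (ii).

For (i), note that the argument just given, with $D=0$, applies to any sequence of AR($p$) models in a fixed class $\mathcal M(4,1,L')$ whose innovations have uniformly integrable fourth powers. No bias condition is then needed.

For the true model, $p\sum_{j>p}|\phi_j|\to0$. So Lemma 5.6(i) gives $\|\hat\phi-\phi\|_{(1)}=o_P(1)$. By (5.10), $\hat F$ converges in probability to the innovation law, both weakly and in fourth moment. Every subsequence has a further subsequence along which these convergences hold almost surely. Along it, the argument for (ii) applies to the bootstrap models, and $\hat\kappa_3\to\kappa_3$. This proves (i).

For (iii), take standard Gaussian white noise, $m(y)=y^2$, $\tilde h=1/\log n$ and $p=[(\log n)^{1/2}]$. With $K$ and $h$ as in (B), all conditions of (B) hold. Put $b=\tilde h^2\int z^2K(z)\,dz>0$. Then $E(D_t-b)^2=O(n^{-1}\log n)$.

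Step 2 uses $O(p^2)$ averages of the forms $\langle\hat Z_{t-j}\rangle$ and $\langle\hat Z_{t-j}\hat Z_{t-k}\rangle$. By Markov's inequality, outside an event of probability $O(n^{-1/5})$, all of them are within $n^{-1/4}$ of $-b$ and $1_{\{j=k\}}+b^2$, respectively. At these limiting values the Yule–Walker coefficients all equal $-b^2/(1+pb^2)$. Hence, outside the same event,
$$\hat\phi(1)=(1+pb^2)^{-1}+O(n^{-1/5}),\qquad\hat\sigma_\varepsilon^2=1+O(pb^4).$$
The standardized numerator is exactly standard normal. Therefore
$$P[U_n^{AR}\le1]-\Phi(1)\sim\Phi'(1)\,pb^2\asymp(\log n)^{-7/2}.$$
Since $G_1=\Phi$ in this model, (iii) follows. □

### 5.5. The bias

*Proof of Theorem 4.1.* Argue as for Theorem 3.1, using Proposition 5.5 with
$$\beta=\frac{B_n\phi(1)}{M^{1/2}|w|\sigma}\quad\text{for }T_n,\qquad\beta^*=\frac{B_n^*\hat\phi(1)}{M^{1/2}|w|\hat\sigma_\varepsilon}\quad\text{for }T_n^*.$$
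The function $G$ is Lipschitz and $M^{1/2}|w|\asymp1$. Thus the first assertion has the additional error $O(|\beta|)=O(|B_n|)$. For the second, Lemma 5.6 gives $\beta^*-\beta=O_P(|B_n^*-B_n|+|B_n|p^{-s})$. □

*Proof of Corollary 4.2.* For a compactly supported $C^2$ function, a Riemann sum of mesh $1/M$ has error $O(M^{-2})$. Hence, for each fixed $j\ge0$,
$$\sum_tw_t(t/n-x)^j=h^j\Big\{\int z^jK(z)\,dz+O(M^{-2})\Big\}.\tag{5.11}$$
In case (ii), Taylor's formula then gives $B_n=O(M^{1/2}h^k+M^{-3/2})$. The assertion follows from Theorem 4.1 and the proof of Corollary 3.2(ii).

In case (i), put $C_K=\frac12\int z^2K(z)\,dz$. By (5.11),
$$M^{-1/2}B_n=h^2\{C_Km''(x)+o(1)\}.$$
Near $x$, the function $E\tilde m(y)$ differs from $\int K(z)m(y-\tilde hz)\,dz$ by $O((n\tilde h)^{-1})=o(h^2)$. The second derivative of this integral tends to $m''(x)$, uniformly for $|y-x|\le h$. So $M^{-1/2}EB_n^*$ has the same expansion as $M^{-1/2}B_n$.

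Next apply (5.11) and Taylor's formula to $y\mapsto K((y-u/n)/\tilde h)$. This shows that the coefficient of $Z_u$ in $M^{-1/2}B_n^*$ is $O((n\tilde h)^{-1}h^2\tilde h^{-2})$. Only $O(n\tilde h)$ of these coefficients are nonzero. Thus
$$\operatorname{Var}(M^{-1/2}B_n^*)\le Ch^4/(n\tilde h^5)=o(h^4).$$
Since $M^{1/2}h^2\asymp M^{-1/2}$, we obtain $B_n=O(M^{-1/2})$ and $B_n^*-B_n=o_P(M^{-1/2})$. Also $\rho_n=o(M^{-1/2})$, and Theorem 4.1 completes the proof. □
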